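# On estimation faster than the minimax rate at almost every regression function in normal errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of smoothness $\beta>1$ is observed with independent normal errors of the same unknown variance in both variables. The design distribution on $[0,1]$ is unknown and bounded below. The pointwise minimax rate is $(\log n)^{-\beta+o(1)}$. We show that a total least squares estimator reaches a rate $(\log n)^{-\gamma}$ with $\gamma>\beta$ at almost every function. This holds whenever the normalized wavelet coefficients are independent, with densities uniformly bounded above and below. The supremum of the attainable exponents over these distributions is exactly $2\beta$. Estimators that are linear in the responses cannot exceed the exponent $\beta$.

*Mathematics Subject Classifications:* 62G08, 62G05, 62G20.

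*Key words and phrases:* errors in variables, nonparametric regression, deconvolution, total least squares, typical rate of convergence.

## 1. Introduction

Normal errors in the design points make nonparametric regression very hard. Fan and Truong [4] obtained the optimal rate $(\log n)^{-\beta/2}$ for smoothness $\beta$ by deconvolution kernels. Their local polynomial version is due to Delaigle, Fan and Carroll [3]. For compactly supported densities the exponent improves to $\beta$, up to iterated logarithms; see Meister [13] and Gassiat, Le Corff and Lehéricy [6]. Logarithmic bounds for noisy curves and supports are given in [1] and [7].

These rates describe the worst function in a class. In direct observation models the worst case is representative: Fraysse [5] showed that linear and thresholding estimators have their worst-case polynomial rate at almost every function, in the sense of prevalence. We ask whether the worst case is also representative with errors in variables.

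The question comes from Zwanzig [17], who combined deconvolution weights with local total least squares in a model with equal error variances. The combination did not estimate the tangent, and the suggested explanation was that both devices correct the same defect. We show that they can be given different tasks.

- Deconvolution recovers the moments of the latent point $(\xi,g(\xi))$ up to an order $k$ of about $\log n$.
- Total least squares treats both coordinates alike. The neighborhood of a point can then be described by about $k^2$ polynomials in two variables, instead of $k$ polynomials in one.

Suppose that the curve oscillates $L$ times in a window. A polynomial of degree about $L$ in the regressor selects one oscillation. A polynomial of the same degree in the response selects an $L$-th part of that oscillation. We show that such gains can be multiplied across scales without loss at the scales in between, and that a random function offers them at a positive proportion of all scales.

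The main result concerns the model with independent normal errors of equal variance, a design bounded below on $[0,1]$ and $\beta>1$. There the minimax exponent is $\beta$, but a single estimator has a larger exponent at almost every function. It also estimates the tangent and the error variance. "Almost every" refers to any of the regular distributions of Section 2, for instance the uniform distribution on the wavelet coefficients. The exponent can come arbitrarily close to $2\beta$ for suitable regular distributions, and with unknown design it never exceeds $2\beta$. We do not determine the exponent for the uniform distribution itself. The gain that our proof gives there is positive but very small. No claim is made about computation.

Several tools are borrowed. Choosing the largest variance compatible with the moments goes back to Lindsay [11]. It is used for algebraic curves of fixed degree in adjusted least squares [9], [15]; see also [8] for known variance. Constrained moment fitting and the Hermite bound for normal mixtures appear in Wu and Yang [16]. Christoffel functions are used to locate graphs by Marx et al. [12]. The bound on total sensitivity in Theorem 2 follows an idea of Langberg and Schulman [10]. To our knowledge the construction across scales and the resulting rates are new.

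## 2. The model and methods

We observe $(x_i,y_i)$, $i=1,\dots,n$, where

$$y_i=g(\xi_i)+\varepsilon_i,\qquad x_i=\xi_i+\delta_i, \tag{1}$$

$$\varepsilon_i,\ \delta_i\sim N(0,\sigma^2),\qquad \xi_i\sim F, \tag{2}$$

and all $\xi_i,\varepsilon_i,\delta_i$ are independent. In contrast to [17], the response errors are assumed to be normal. Both $\sigma\in(0,\sigma_0]$ and $F\in\mathcal F$ are unknown. Here $\mathcal F$ is the set of probability measures on $[0,1]$ that dominate $f_0$ times Lebesgue measure. The constants $\sigma_0$ and $f_0\in(0,1/2]$ are known. The law of $(\xi_i,g(\xi_i))$ is denoted by $\mu_{g,F}$.

Fix $\beta>1$, $M>0$ and an integer $r>2\beta$. Let $\varphi,\psi\in C^r$ be a compactly supported orthonormal scaling function and wavelet [2]. Thus $\sum_l\varphi(t-l)=1$, and $\psi$ is orthogonal to the polynomials of degree less than $r$. Put $\psi_{-1,l}(t)=\varphi(t-l)$ and $\psi_{jl}(t)=\psi(2^jt-l)$ for $j\ge0$. The class $\mathcal G$ consists of the functions

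$$g=M\sum_{j\ge-1}\sum_{l\in\mathbb Z}\omega_{jl}\,2^{-j\beta}\psi_{jl},\qquad |\omega_{jl}|\le1. \tag{3}$$

This is a ball of the Hölder–Zygmund space of order $\beta$. For large $M$ it contains any given Hölder ball of that order.

A distribution $\Pi$ on $\mathcal G$ is called **regular** if the $\omega_{jl}$ are independent and, for some $d>0$, all their densities on $[-1,1]$ lie between $d$ and $1/d$.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the quantities fixed above.

We use two standard wavelet estimates. First, let $g\in\mathcal G$, $t_0\in[-1,2]$ and $0<h\le1$. Let $p_h$ be the Taylor polynomial of degree $r-1$ at $t_0$ of the sum of the levels in (3) with $2^{-j}\ge h$. The $r$-th derivative of that sum is $O(h^{\beta-r})$. The remaining levels are $O(h^\beta)$, with derivative $O(h^{\beta-1})$. Hence, for all real $t$,

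$$|g(t)-p_h(t)|\le C_0h^\beta\max\Big(1,\frac{|t-t_0|}h\Big)^r,\quad |g'(t_0)-p_h'(t_0)|\le Ch^{\beta-1},\quad \|p_h\|\le Ch^{\beta-r}. \tag{4}$$

We take $C_0\ge\max(1,\sup_{\mathcal G}\|g\|_\infty)$ and put $A=3C_0$. Second, for smooth $u$ and $j\ge0$,

$$\begin{aligned}2^j\Big|\int u\psi_{jl}\Big|&\le C\min\big(\|u\|_\infty,\,2^{-jr}\|u^{(r)}\|_\infty\big),\\ \sum_l\Big|\int u\psi_{jl}\Big|&\le C\min\big(\|u\|_{L^1},\,2^{-jr}\|u^{(r)}\|_{L^1}\big).\end{aligned} \tag{5}$$

The first entries of these minima are also bounds for $j=-1$.

Set $k=\lfloor\log n/(\log\log n)^2\rfloor$. A triple $(\tilde g,\tilde F,\tilde\sigma)\in\mathcal G\times\mathcal F\times[0,\sigma_0]$ is called feasible if

$$\Big|\frac1n\sum_{i=1}^nx_i^{\alpha_1}y_i^{\alpha_2}-E_{\tilde g,\tilde F,\tilde\sigma}\,x_1^{\alpha_1}y_1^{\alpha_2}\Big|\le n^{-1/3}\quad\text{for all }\alpha_1+\alpha_2\le k. \tag{6}$$

The **total least squares estimator of order $k$** is a feasible triple $(\hat g,\hat F,\hat\sigma)$ with the largest $\hat\sigma$. The feasible set is compact in the product and weak topologies, so a maximizer exists and can be selected measurably. If the set is empty, we choose a fixed triple. The estimator depends neither on $\Pi$ nor on the point of interest.

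To explain the name, match the moments of order at most two exactly and allow any latent distribution in the plane. The largest variance is then the smallest eigenvalue of the sample covariance matrix, and the fitted distribution lies on the total least squares line.

We say that the estimator **attains the exponent $\gamma$ at $(g,x_0)$** if the following holds for all sufficiently large $n$. For every $F\in\mathcal F$ and $\sigma\le\sigma_0$, with probability at least $1-n^{-1/4}$,

$$\begin{gathered}|\hat g(x_0)-g(x_0)|\le(\log n)^{-\gamma},\qquad |\hat g'(x_0)-g'(x_0)|\le(\log n)^{-\gamma(\beta-1)/\beta},\\ |\hat\sigma^2-\sigma^2|\le(\log n)^{-2\gamma}.\end{gathered} \tag{7}$$

Finally we describe local neighborhoods by polynomials. Given $g$, $x_0\in(0,1)$ and $0<h\le1$, let

$$B(h)=\{z=(x_z,y_z):\ |x_z-x_0|\le h,\ |y_z-g(x_z)|\le Ah^\beta\}.$$

An **$h$-needle** at $z$ is a real polynomial $Q(x,y)$ with

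$$Q(z)=1,\qquad |Q(t,g(t))|\le\min\Big(1,\frac h{|t-x_z|}\Big)\quad\text{for }0\le t\le1. \tag{8}$$

The *$h$-cost* of a polynomial is the least positive integer $D$ with $\deg Q\le D$ and $\|Q\|\le(2/h)^D$. The cost of a product is at most the sum of the costs, and the cost does not increase when $h$ decreases. Let $D(h)$ be the least integer such that every $z\in B(h)$ has an $h$-needle of $h$-cost at most $D(h)$.

## 3. Main results

The proofs in this section use four lemmas, which are established in Section 4. The upper bounds compare $g$ locally with a Weierstrass function. Let $L\ge4$ be a power of two, $b_i=L^{-2i}=2^{-j_i}$, $x_*\in\mathbb R$ and

$$W(t)=\kappa\sum_{i\ge1}b_i^\beta\sin\frac{t-x_*}{b_i}. \tag{9}$$

By (5), the coefficients $\omega^*_{jl}$ of $W$ in (3) are bounded by

$$C\kappa\sum_i\min\big((2^jb_i)^\beta,(2^jb_i)^{\beta-r}\big)\le C'\kappa.$$

We fix $\kappa>0$, independently of $L$ and $x_*$, such that all $|\omega^*_{jl}|\le1/2$.

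Given an integer $I\ge1$ and $\iota\in(0,1/2]$, let $E_i$ be the event that

$$|\omega_{jl}-\omega_{jl}^*|\le\iota\quad\text{whenever } |j-j_i|\le I\text{ and }\operatorname{supp}\psi_{jl}\text{ meets }[x_0-2^Ib_i,\,x_0+2^Ib_i]. \tag{10}$$

Given also $\tau\in(0,1]$, the index $i$ is called **good** if $E_i$ holds and $|\cos((x_0-x_*)/b_i)|\ge\tau$.

Each $E_i$ involves at most $N_0=N_0(I)$ coefficients. Under a regular $\Pi$, events whose levels $j_i$ are more than $2I$ apart are mutually independent. The strong law of large numbers, applied along arithmetic progressions, gives

$$\liminf_{m\to\infty}\frac1m\#\{i\le m:E_i\text{ holds}\}\ge\inf_i\Pi(E_i)\qquad\Pi\text{-a.s.} \tag{11}$$

The first theorem states that the exponent $\beta$ is exceeded almost everywhere.

**Theorem 1.** *In the model (1)–(3), for every regular $\Pi$ there is $\gamma>\beta$ with the following property. For each $x_0\in(0,1)$, the total least squares estimator attains the exponent $\gamma$ at $(g,x_0)$ for $\Pi$-almost every $g$.*

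**Proof.** Take $L,I,\iota$ from Lemma 3 with $\tau=1$ and $\vartheta=1/2$, and put $x_*=x_0$. Then $i$ is good exactly when $E_i$ holds, and
$$\Pi(E_i)\ge\rho:=(d\iota)^{N_0}>0.$$
By (11) and Lemma 3, every $\gamma<\beta/(1-\rho/4)$ is attained almost surely. The number $\rho$ does not depend on $x_0$. ∎

The second theorem determines the largest possible improvement.

**Theorem 2.** *In the model (1)–(3) the following statements hold.*

1. *For every $\gamma<2\beta$ there is a regular $\Pi$ such that the total least squares estimator attains $\gamma$ at $(g,x_0)$, for Lebesgue almost every $x_0$ and $\Pi$-almost every $g$.*

2. *Let $\gamma>2\beta$, let $\Pi$ be regular and fix $\sigma>0$. Every sequence of estimators $\tilde g_n$, which may use $\Pi$ and $\sigma$, satisfies*
$$\int_0^1\!\!\int\inf_F P_{g,F,\sigma}\big(|\tilde g_n(x_0)-g(x_0)|\le(\log n)^{-\gamma}\big)\,\Pi(dg)\,dx_0\longrightarrow0. \tag{12}$$
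*The infimum is over the designs with a density between $1/2$ and $3/2$.*

**Proof.**

1\. Choose small $\tau,\vartheta,\eta>0$. Take $L,I,\iota$ from Lemma 3 and put $x_*=0$. Let the $\omega_{jl}$ be independent. With probability $1-\eta/N_0$ let $\omega_{jl}$ be uniform on $[\omega^*_{jl}-\iota,\omega^*_{jl}+\iota]$, and otherwise uniform on $[-1,1]$. This distribution is regular, and $\Pi(E_i)\ge1-\eta$ for every $x_0$.

By Borel's theorem on normal numbers, $L^{2i}x_0$ is equidistributed modulo $2\pi$ for almost every $x_0$. Together with (11), this shows that the good indices almost surely have lower density at least
$$\rho=1-\eta-\tfrac2\pi\arcsin\tau.$$
Lemma 3 gives every exponent below $\beta/(1-\rho(1-\vartheta)/2)$. This bound tends to $2\beta$ as $\tau,\vartheta,\eta\to0$.

2\. Choose $2\beta<\gamma'<\gamma$. Put $h=(\log n)^{-\gamma'/\beta}$ and $K=\lceil\log n\rceil$, so that $hK^2\to0$.

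*A local coefficient.* The diagonals of the projection kernels satisfy
$$2^{j+m}\sum_l\varphi(2^{j+m}t-l)^2-2^j\sum_l\varphi(2^jt-l)^2=\sum_{j'=j}^{j+m-1}2^{j'}\sum_l\psi_{j'l}(t)^2 .$$
Since $\sum_l\varphi(t-l)=1$, the function $\sum_l\varphi(t-l)^2$ lies between two positive constants. For a large fixed $m$, the left side is therefore at least $c2^{j+m}$. Hence for every $x_0$ there is a pair $(j,l)$ with $ch\le2^{-j}\le h$ and $|\psi_{jl}(x_0)|\ge c$. On $[0,1]$, this wavelet vanishes outside $U=[x_0-Ch,x_0+Ch]\cap[0,1]$. Write $U^c=[0,1]\setminus U$.

*Most windows carry little weight.* Let $V_g\subset L^1[0,1]$ be the space of functions $P(t,g(t))$ with $\deg P\le K$. Its dimension is at most $(K+1)^2$. Put
$$S(g,x_0)=\sup\Big\{\int_U|v|:\ v\in V_g,\ \|v\|_{L^1}\le1\Big\}.$$
By Auerbach's lemma, $V_g$ has a basis $e_m$ of unit vectors whose coordinate functionals have norm one. Thus $|v|\le\|v\|_{L^1}\sum_m|e_m|$, and
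$$\int_0^1S(g,x_0)\,dx_0\le 2Ch(K+1)^2\to0$$
uniformly in $g$.

Fix an integer $J$. Draw $x_0$ uniformly and draw $g$ from $\Pi$. Resample the coefficient $\omega_{jl}$ independently $J$ times, obtaining $g_1,\dots,g_J$. Given $x_0$, each $g_m$ has law $\Pi$, and all of them agree on $U^c$. With probability tending to one, both of the following hold:

- $S(g_m,x_0)\le1/5$ for all $m$;
- the values $g_m(x_0)$ are pairwise more than $2(\log n)^{-\gamma}$ apart.

The first follows from Markov's inequality. The second holds because the coefficient has a bounded density and $(\log n)^{-\gamma}=o(h^\beta)$.

*Matching the moments.* On this event, for $\deg P\le K$,
$$\Big|\int_U\big[P(t,g_1(t))-P(t,g_m(t))\big]dt\Big|\le\Big(\frac14+\frac14\Big)\int_{U^c}|P(t,g_1(t))|\,dt .$$
By the Hahn–Banach theorem there is a function $a_m$ on $U^c$, with $|a_m|\le1/2$, such that the integral on the left equals $\int_{U^c}P(t,g_1(t))a_m(t)\,dt$. Taking $P=1$ gives $\int a_m=0$. Hence $1+a_m1_{U^c}$ is the density of an admissible design $F_m$.

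The measures $\mu_{g_m,F_m}$ all have the same moments up to order $K$, namely those of $g_1$ under the uniform design. By Lemma 4, the squared $L^1$ distance between the corresponding observation densities is at most $\sum_{q>K}C^q/q!=o(n^{-2})$, where $C$ depends on $\sigma$. So the laws of the whole samples are within $o(1)$ in total variation.

The $J$ events $\{|\tilde g_n(x_0)-g_m(x_0)|\le(\log n)^{-\gamma}\}$ are disjoint. Their probabilities under the respective pairs $(g_m,F_m)$ therefore sum to at most $1+o(1)$. Averaging shows that the integral in (12) is at most $1/J+o(1)$. Since $J$ is arbitrary, (12) follows. ∎

The third theorem provides the two benchmarks. An estimator is called **linear** if
$$\tilde g_n(x_0)=w_0+\sum_{i=1}^nw_iy_i,$$
with weights that are arbitrary functions of $x_1,\dots,x_n$. This covers the kernel estimator of [4], the local polynomial estimator of [3] and the local naive estimator of [17], whenever the bandwidth does not depend on the responses.

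**Theorem 3.** *In the model (1)–(3), let $x_0\in(0,1)$.*

1. *The total least squares estimator attains every $\gamma<\beta$ at $(g,x_0)$, uniformly in $g\in\mathcal G$. If $\gamma>\beta$, then even for known $\sigma>0$ and known uniform design,*
$$\liminf_{n\to\infty}\ \inf_{\tilde g_n}\ \sup_{g\in\mathcal G}P_g\big(|\tilde g_n(x_0)-g(x_0)|>(\log n)^{-\gamma}\big)\ge\tfrac12 .$$

2. *Let $\gamma>\beta$, let $\Pi$ be regular, fix $\sigma>0$ and let the design be uniform. Every sequence of linear estimators satisfies*
$$\int P_g\big(|\tilde g_n(x_0)-g(x_0)|\le(\log n)^{-\gamma}\big)\,\Pi(dg)\longrightarrow0. \tag{13}$$

**Proof.** The upper bound in part 1 follows from Lemma 1 with $\theta=1$ and part 1 of Lemma 2.

For the lower bounds choose $\beta<\gamma'<\gamma$ and put $h=(\log n)^{-\gamma'/\beta}$. Take $\lambda<1$ with $\lambda\gamma'>\beta$. Then $\exp(-ch^{-\lambda})$ is smaller than every power of $1/n$. Constants may now depend on $\sigma,x_0,\lambda$ and $\Pi$.

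We use Gevrey functions of an order in $(1,1/\lambda)$. They form an algebra that contains the polynomials and nonnegative cut-off functions. The Fourier transform $u^\wedge$ of a compactly supported one is $O(\exp(-|s|^{\lambda'}))$ for some $\lambda'>\lambda$; see [14, Chapter 1].

1\. Let $\chi$ be such a function, supported in $(0,1)$, with $\chi(x_0)=1$. Put
$$g_\pm(t)=\pm ch^\beta\chi(t)\cos\frac{t-x_0}h .$$
By (5), both functions belong to $\mathcal G$ if $c$ is small. The moments of order $(\alpha_1,\alpha_2)$ of the two latent distributions agree when $\alpha_2$ is even.

Let $\alpha_2$ be odd. Then $\cos^{\alpha_2}v$ is a convex combination of the functions $e^{\mathrm imv}$ with $m\ne0$. The norm
$$\|u\|_*=\sup_s e^{|s|^\lambda}|u^\wedge(s)|+\int e^{|s|^\lambda}|u^\wedge(s)|\,ds$$
is submultiplicative. On the support of $\chi$, the function $t$ agrees with a compactly supported Gevrey function. Hence $\|t^{\alpha_1}\chi^{\alpha_2}\|_*\le C^{\alpha_1+\alpha_2}$, and the moments differ by at most $2C^{\alpha_1+\alpha_2}\exp(-h^{-\lambda})$.

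By Lemma 4, the laws of the two samples are within $o(1)$ in total variation. Since $g_+(x_0)-g_-(x_0)>2(\log n)^{-\gamma}$ for large $n$, the bound follows.

2\. Write $\epsilon_n=(\log n)^{-\gamma}$ and $|w|^2=\sum_{i\ge1}w_i^2$. Given $g$ and all $\xi_i,x_i$, the estimator is normal with standard deviation $\sigma|w|$. The event $|w|>\sqrt{\epsilon_n}$ thus contributes at most $C\sqrt{\epsilon_n}$ to (13). We work on its complement.

Let $\chi\ge0$ be a Gevrey function supported in $[1,2]$ with integral one, and put
$$\zeta(t)=h^\beta\int\chi(s)\cos\frac{s(t-x_0)}h\,ds .$$
Then $\zeta(x_0)=h^\beta=\|\zeta\|_\infty$. By (5), the coefficients $\zeta_{jl}$ of $\zeta$ in the expansion (3) satisfy
$$\sum_{j,l}|\zeta_{jl}|\le C\sum_j\min\big((2^jh)^{\beta+1},(2^jh)^{\beta+1-r}\big)\le C .$$

The spectrum of $\zeta$ lies outside $(-1/h,1/h)$. Its convolution with the $N(0,\sigma^2)$ density is therefore $O(\exp(-\sigma^2/(2h^2)))$. Outside $[0,1]$ we have $|\zeta|\le C\exp(-ch^{-\lambda})$. With probability tending to one, all $|x_i|\le1+2\sigma\sqrt{\log n}$, and there the density of $x_i$ is at least $n^{-C}$. Bayes' formula then gives $|E(\zeta(\xi_i)\mid x_i)|\le1/n$ for all $i$.

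Consequently, given the $x_i$, the sum $\sum_iw_i\zeta(\xi_i)$ has mean at most $n^{-1/2}$ in absolute value and standard deviation at most $\sqrt{\epsilon_n}\,h^\beta$. Define the linear functional
$$\Lambda(u)=\sum_iw_iu(\xi_i)-u(x_0).$$
Outside an event of vanishing probability, $|\Lambda(\zeta)|\ge h^\beta/2$. Then some $(j,l)$ satisfies $|\Lambda(M2^{-j\beta}\psi_{jl})|\ge ch^\beta$, and this pair can be chosen as a function of the $\xi_i,x_i$ alone.

The estimation error is $w_0+\Lambda(g)+\sum_iw_i\varepsilon_i$. Given everything except $\omega_{jl}$, it is affine in $\omega_{jl}$ with a slope of modulus at least $ch^\beta$. It falls in $[-\epsilon_n,\epsilon_n]$ with probability at most $C\epsilon_n/h^\beta\to0$. ∎

## 4. Auxiliary results

The first lemma turns needles into rates.

**Lemma 1.** *Let $g\in\mathcal G$, $x_0\in(0,1)$ and $0<\theta\le1$. Suppose that $D(h)\le B_0h^{-\theta}$ for all $0<h\le1$. Then the total least squares estimator attains every $\gamma<\beta/\theta$ at $(g,x_0)$. The required sample size depends on $g$ only through $B_0$.*

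**Proof.** It suffices to treat $\gamma>0$. Choose $\gamma<\gamma'<\beta/\theta$ and put $h_n=(\log n)^{-\gamma'/\beta}$.

1\. *Comparison of moments.* Each monomial in (6) has second moment at most $(Ck)^k=n^{o(1)}$. By Chebyshev's inequality, the true triple is feasible with probability at least $1-n^{-1/4}$ for large $n$. We work on this event, and the rest of the proof is deterministic.

By maximality, $\Delta=\hat\sigma^2-\sigma^2\ge0$. Put
$$\mu=\mu_{g,F},\qquad \nu=\mu_{\hat g,\hat F}*N(0,\Delta I_2).$$
After convolution with $N(0,\sigma^2I_2)$, the moments of $\mu$ and $\nu$ up to order $k$ differ by at most $2n^{-1/3}$.

Let $Z$ be standard normal in the plane and $\deg P\le k$. The real polynomial $P^\flat(z)=EP(z+\mathrm i\sigma Z)$ satisfies $EP^\flat(z+\sigma Z)=P(z)$ and $\|P^\flat\|\le(Ck)^k\|P\|$. Hence, for large $n$,
$$\Big|\int P\,d\nu-\int P\,d\mu\Big|\le n^{-1/4}\|P\|\qquad\text{if }\deg P\le k. \tag{14}$$

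2\. *Separation from the curve.* Let
$$\mathcal Z=\{z:\ |x_z-x_0|\le h_n,\ |y_z-g(x_z)|\ge Ah_n^\beta\}.$$
For $z\in\mathcal Z$, define $h\ge h_n$ by $|y_z-g(x_z)|=Ah^\beta$.

If $h\le1$, then $z\in B(h)$. Take an $h$-needle $Q$ at $z$ of cost at most $D(h)$, and take $p_h$ from (4) with $t_0=x_z$. Put
$$P_z(x,y)=Q(x,y)^r\,\frac{y-p_h(x)}{y_z-p_h(x_z)} .$$
The denominator has modulus at least $2C_0h^\beta$. If $h>1$, then $|y_z|\ge2C_0$, and we put $P_z=y/y_z$.

In both cases $P_z(z)=1$, and $|P_z|\le1/2$ on the graph of $g$ over $[0,1]$, by (4) and (8). The $h_n$-cost of $P_z$ is at most $C(B_0+1)(\log n)^{\theta\gamma'/\beta}$, where the exponent is less than one. With $N=\lceil(\log\log n)^2\rceil$ we obtain, uniformly in $z$ and for large $n$,
$$\deg P_z^N\le k/2,\qquad\|P_z^N\|\le n^{o(1)} .$$

3\. *The mass of $\mathcal Z$.* The polynomials of degree at most $k/2$ form a space of dimension at most $k^2$. Give it the inner product with
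$$\langle P,P\rangle=\int P^2d\mu+n^{-1/4}k^2|P|_2^2,$$
where $|P|_2$ is the Euclidean norm of the coefficients. Since $\|P^2\|\le k^2|P|_2^2$, (14) gives $\int P^2d\nu\le\langle P,P\rangle$. An orthonormal basis $e_m$ thus satisfies $\int\sum_me_m^2\,d\nu\le k^2$.

For $z\in\mathcal Z$, the Cauchy–Schwarz inequality gives
$$1=P_z^N(z)^2\le\langle P_z^N,P_z^N\rangle\sum_me_m(z)^2\le2\cdot4^{-N}\sum_me_m(z)^2 .$$
Therefore
$$\nu(\mathcal Z)\le2k^24^{-N}=o(h_n^{2\beta}). \tag{15}$$

4\. *The function and the variance.* Let $|t_1-x_0|\le h_n/2$. The class $\mathcal G$ is uniformly Lipschitz. So there is an interval $T$ with centre $t_1$ and length $ch_n^\beta\le h_n$ on which each function of $\mathcal G$ varies by at most $Ah_n^\beta/2$. For large $n$, $T\subset[0,1]$.

A point with law $\nu$ has the form $(\xi+\sqrt\Delta Z_1,\ \hat g(\xi)+\sqrt\Delta Z_2)$, where $\xi\sim\hat F$ is independent of $Z$. Since $\hat F\in\mathcal F$ and $\Delta\le\sigma_0^2$, both $\xi$ and $\xi+\sqrt\Delta Z_1$ lie in $T$ with probability at least $ch_n^{2\beta}$. This event is independent of $Z_2$.

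Suppose that $|\hat g(t_1)-g(t_1)|\ge2Ah_n^\beta$. On the event just described, the point lies in $\mathcal Z$ whenever $Z_2$ has the sign of $\hat g(t_1)-g(t_1)$. This contradicts (15). Hence
$$|\hat g-g|<2Ah_n^\beta\quad\text{on }[x_0-h_n/2,\ x_0+h_n/2].$$

Suppose next that $\Delta\ge h_n^{2\beta}$. On the same event, the point lies in $\mathcal Z$ whenever $Z_2\ge4A$. This again contradicts (15). Hence $0\le\hat\sigma^2-\sigma^2<h_n^{2\beta}$.

5\. *The tangent.* Apply (4) to $(\hat g-g)/2\in\mathcal G$, with $t_0=x_0$ and $h=h_n$. By step 4, the resulting polynomial is $O(h_n^\beta)$ on $[x_0-h_n/2,x_0+h_n/2]$. Its degree is less than $r$, so its derivative at $x_0$ is $O(h_n^{\beta-1})$. By (4), $|\hat g'(x_0)-g'(x_0)|\le Ch_n^{\beta-1}$.

Since $\gamma<\gamma'$, all three bounds in (7) hold for large $n$. ∎

The next lemma contains the main construction. Part 1 says that $hD(h)$ is always bounded. Part 2 says that one oscillating scale reduces this quantity by a factor of order $L^{-1}\log L$, and that the reduction persists at every sufficiently fine scale.

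**Lemma 2.** *Let $g\in\mathcal G$ and $x_0\in(0,1)$.*

1. *For $0<h\le1$ we have $D(h)\le C/h$.*

2. *Let $\tau\in(0,1]$, $L\ge L_0(\tau)$ and $0<b\le1/L$. Let $u(x,y)=(y-p(x))/(\kappa b^\beta)$, where $\deg p<r$ and $\|p\|\le Cb^{\beta-r}$. Suppose that*
$$u\big(x_0+bv,\ g(x_0+bv)\big)=\sin(v_0+v)+R(v),\qquad|\cos v_0|\ge\tau, \tag{16}$$
*where*
$$|R(v)|\le\frac12\max\Big(1,\frac{|v|}{3L}\Big)^r\ \text{ for all }v,\qquad|R'(v)|\le\frac\tau4\ \text{ for }|v|\le1. \tag{17}$$
*Then, with a constant $C_\tau\ge1$ that does not depend on $L$, $b$, $g$ or $x_0$,*
$$hD(h)\le\frac{C_\tau\log L}L\cdot Lb\,D(Lb)\qquad\text{for all }0<h\le b/L. \tag{18}$$

**Proof.** Let $T_m$ be the Chebyshev polynomial of odd degree $m$. Put $q_m(s)=\pm T_m(s)/(ms)$, with the sign chosen so that $q_m(0)=1$. Then
$$|q_m(s)|\le\min\Big(1,\frac1{m|s|}\Big)\ \text{ for }|s|\le1,\qquad|q_m(s)|\le(2|s|)^m\ \text{ for }|s|\ge1. \tag{19}$$
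All roots of $q_m$ have modulus at least $1/m$. So $\|q_m(P)\|\le(1+m\|P\|)^m$ for every polynomial $P$.

1\. Let $m$ be the least odd integer with $m\ge2/h$. Then $q_m((x-x_z)/2)$ is an $h$-needle at $z\in B(h)$, of cost at most $Cm$.

2\. Choose $L_0(\tau)$ so that $L\ge4/\tau$ and $AL^{1-\beta}/\kappa\le\tau/8$. Let $z\in B(h)\subset B(Lb)$. Let $Q_0$ be an $Lb$-needle at $z$ of cost at most $D(Lb)$. Define:

- $m$ as the least odd integer with $m\ge32b/(\tau h)$;
- $m'$ as the least odd integer with $m'\ge16L/\tau$;
- $a=1+\lceil\log_2(b/h)\rceil$;
- $N=(r+1)m+am'+2a+1$.

Put $\tilde u=(u-u(z))/4$ and
$$Q=q_m(\tilde u)\cdot q_{m'}\Big(\frac{x-x_z}{2Lb}\Big)^a\cdot Q_0^N .$$
Clearly $Q(z)=1$. We evaluate $Q$ at $(t,g(t))$, $0\le t\le1$, and now write $v=(t-x_z)/b$. This differs from the variable in (16) by at most $h/b\le1/L$. We must show that $|Q|\le\min(1,h/(b|v|))$.

First,
$$|u(z)-u(x_z,g(x_z))|\le\frac A\kappa\Big(\frac hb\Big)^\beta\le\frac\tau8\cdot\frac hb . \tag{20}$$
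With (16) and (17) this gives $|u(z)|\le2$. It also gives $|\tilde u|\le1$ for $|v|\le2L$, and $|\tilde u|\le(|v|/L)^r$ for $|v|\ge2L$. In particular, all three factors of $Q$ have modulus at most one for $|v|\le2L$. This settles the range $|v|\le h/b$.

*Let $h/b\le|v|\le\tau/4$.* The argument of the sine stays within $\tau/4+1/L\le\tau/2$ of $v_0$. So the derivative of (16) has constant sign and modulus at least $\tau/4$. By (20),
$$|\tilde u|\ge\frac14\Big(\frac{\tau|v|}4-\frac{\tau|v|}8\Big)=\frac{\tau|v|}{32}.$$
By (19), the first factor has modulus at most $h/(b|v|)$.

*Let $\tau/4\le|v|\le2L$.* Here $|q_{m'}(v/2L)|\le\tau/(8|v|)\le1/2$. The second factor therefore has modulus at most $2^{1-a}/|v|\le h/(b|v|)$.

*Let $s=|v|/L\ge2$.* By (19), the first factor has modulus at most $(2s^r)^m\le s^{(r+1)m}$, and the second at most $s^{am'}$. Moreover $|Q_0|\le1/s$. Hence
$$|Q|\le s^{-2a-1}\le\frac{4^{-a}}s\le\Big(\frac hb\Big)^2\frac L{|v|}\le\frac h{b|v|}.$$

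Thus $Q$ is an $h$-needle at $z$. It remains to bound its cost. We have $m\|\tilde u\|\le C\tau^{-1}h^{-r}$ and $m'\|(x-x_z)/(2Lb)\|\le C\tau^{-1}h^{-1}$. The first two factors together have $h$-cost at most $C_\tau(m+am')$. So $D(h)\le C_\tau N\,D(Lb)$.

Since $b/h\ge L\ge4$, we have $L\log(b/h)\le(b/h)\log L$. Hence $N\le C_\tau(b/h)\log L$, and (18) follows. ∎

Now we verify (16) and (17) at the good indices and iterate.

**Lemma 3.** *Let $\tau\in(0,1]$ and $\vartheta\in(0,1)$. There are $L,I,\iota$ with the following property for all $x_*\in\mathbb R$, $x_0\in(0,1)$ and $g\in\mathcal G$. If the good indices have lower density at least $\rho>0$, then the total least squares estimator attains at $(g,x_0)$ every exponent*
$$\gamma<\frac\beta{1-\rho(1-\vartheta)/2}.$$

**Proof.**

1\. Let $i$ be good, $b=b_i$ and $v_0=(x_0-x_*)/b$. Write $g=W+e$. The coefficients of $e$ are bounded by $2$, and those listed in (10) are bounded by $\iota$.

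Let $p$ be the Taylor polynomial of degree $r-1$ at $x_0$ of the sum of two parts: the terms of $W$ with index less than $i$, and the levels $j<j_i-I$ of $e$. As in (4), $\|p\|\le Cb^{\beta-r}$, with $C$ independent of $L$ and $I$. The $i$-th term of $W$ yields the sine in (16). We bound the other contributions to $R$, in the variable $v=(t-x_0)/b$ and after division by $\kappa b^\beta$.

The earlier terms of $W$ leave a Taylor remainder of modulus at most
$$\sum_{m\ge1}L^{2m(\beta-r)}|v|^r\le CL^{2\beta-r}\Big(\frac{|v|}{3L}\Big)^r,$$
with derivative at most $CL^{2(\beta-r)}$ on $[-1,1]$. The later terms of $W$, and their derivatives, are bounded by $CL^{-2(\beta-1)}$.

Recall that $r>2\beta$ and $\beta>1$. We can thus fix a power of two $L\ge L_0(\tau)$ so large that these contributions use at most half of each bound in (17), and that $C_\tau\log L\le L^\vartheta$.

2\. The function $e$ has three parts.

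- The levels $j<j_i-I$ leave a remainder of modulus at most $C2^{-I(r-\beta)}|v|^r$, with derivative at most $C2^{-I(r-\beta)}$ on $[-1,1]$.
- The levels $j>j_i+I$, and their derivatives, are bounded by $C2^{-I(\beta-1)}$.
- For $|v|\le2^I$, the levels $|j-j_i|\le I$ and their derivatives are bounded by $C\iota2^{I\beta}$, because of (10). For $|v|>2^I$, these levels are bounded by $C2^{I\beta}\le C2^{-I(r-\beta)}|v|^r$.

As $L$ is fixed, we can choose first $I$ large and then $\iota$ small so that (17) holds.

3\. Put $\Phi(h)=hD(h)$. By Lemma 2, $\Phi\le C$, and for each good $i$,
$$\Phi(h)\le L^{\vartheta-1}\Phi(Lb_i)\quad\text{whenever }h\le b_i/L .$$
If $i<i'$, then $Lb_{i'}\le b_i/L$, so these inequalities can be chained. We obtain
$$\Phi(h)\le CL^{-(1-\vartheta)J(h)},$$
where $J(h)$ is the number of good indices with $b_i/L\ge h$.

For every $\rho'\in(0,\rho)$,
$$J(h)\ge\rho'\,\frac{\log(1/h)}{2\log L}-O(1),$$
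where the last term may depend on $g$, $x_0$ and $\rho'$, but not on $h$. Hence $D(h)\le B_0h^{-\theta}$ with $\theta=1-\rho'(1-\vartheta)/2$. Lemma 1 completes the proof. ∎

The last lemma is the known moment bound for normal mixtures, compare [16].

**Lemma 4.** *Let $\mu,\mu'$ be compactly supported probability measures in the plane. Let $d_\alpha$ be the difference of their moments of order $\alpha=(\alpha_1,\alpha_2)$. Their convolutions with $N(0,\sigma^2I_2)$ have densities $p,p'$ with*
$$\|p-p'\|_{L^1}^2\le\sum_\alpha\frac{d_\alpha^2}{\alpha_1!\,\alpha_2!\,\sigma^{2(\alpha_1+\alpha_2)}} .$$

**Proof.** Let $\phi$ be the density of $N(0,\sigma^2I_2)$. The generating function of the Hermite polynomials $H_m$ gives
$$\frac{p-p'}\phi(x,y)=\sum_\alpha d_\alpha\,\frac{H_{\alpha_1}(x/\sigma)H_{\alpha_2}(y/\sigma)}{\alpha_1!\,\alpha_2!\,\sigma^{\alpha_1+\alpha_2}} .$$
By orthogonality, the series in the lemma equals $\int(p-p')^2/\phi$. The Cauchy–Schwarz inequality gives the result. ∎
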